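# Super-Cycles With and Without Feedback in the Impulse–Regime Switching Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what produces the super-cycles in the game of Aïd, Campi, Li and Ludkovski, where a producer moves a commodity price by impulses and a consumer switches its drift. Profits are concave quadratic, impulse costs are affine and all fixed costs are positive. We first study open-loop equilibria, in which a deviating firm takes its rival's control process as given. The game then has a weighted potential and a pure equilibrium for all parameter values. No open-loop equilibrium has more than one switch once the gap between the two preferred prices reaches an explicit constant. This constant does not depend on the volatility, the drifts or the switching costs, and it is the best one with that property. Feedback reverses the conclusion. If the impulse cost has a positive proportional part, then, for any values of the other parameters, a large enough volatility yields a threshold feedback equilibrium with infinitely many switches. This holds even if switching leaves the drift unchanged.

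## 1 Introduction

Real commodity prices swing over periods of several decades (Erten and Ocampo (2013) [9]). Aïd, Campi, Li and Ludkovski (2020) [2] trace these super-cycles to competition along the supply chain. In their model an upstream producer makes the price jump by changing capacity, and a downstream consumer makes it trend up or down by adopting or abandoning the commodity. In the equilibrium that [2] regards as generic, the consumer alternates between the two regimes forever. That equilibrium is found numerically.

Two forces act in such a market. The firms disagree about the price, and each expects the other to react to what it does. In this paper we ask which of the two produces the cycle. The question arises within [2] itself, where two notions of equilibrium appear. The formal one, [2, Definition 2], keeps the rival's control process unchanged when a firm deviates. This open-loop notion retains the disagreement and removes the reactions. The best responses of [2, Section 3] are instead computed against the rival's thresholds, which is the feedback notion.

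We work with the quadratic profits and affine impulse costs used in [2], with positive fixed costs. Without reactions, the two rivals can be replaced by a single firm that pays a tax on one regime. This gives an equilibrium for all parameter values (Proposition 1). Disagreement turns out to suppress cycles. If the gap between the preferred prices is at least an explicit constant $\rho$, no open-loop equilibrium has two switches (Proposition 2). Below $\rho$, perpetual cycles occur for suitable volatility, drifts and switching costs (Proposition 3).

With reactions this barrier disappears. If the proportional impulse cost is positive and the volatility is large enough, given the other parameters, there is a feedback equilibrium that cycles forever (Proposition 4). It rests on a hold-up: the producer postpones his intervention until the consumer has paid for a switch.

Nonzero-sum stochastic games with impulse or switching controls have mostly been approached through verification theorems and solvable examples (see Aïd et al. (2020) [1], Basei et al. (2019) [4], Campi and De Santis (2019) [5], Li and Ludkovski (2018) [11]). Open-loop existence theorems are available for singular controls (Dianetti and Ferrari (2018) [8], Dianetti (2023) [7]), under convexity assumptions that exclude fixed costs. Back and Paulsen (2009) [3] stress the difference between the two notions in investment games, and Sadana et al. (2020) [16] compare them in deterministic impulse games. We borrow the potential method from Slade (1994) [17] and Monderer and Shapley (1996) [12]; Plank and Zhang (2026) [15] and Hao and Shi (2026) [10] develop it for linear-quadratic games with regular controls. To our knowledge, the following are new: (i) existence in the game of [2] for all parameter values; (ii) a sharp obstruction to cycles that applies to every open-loop equilibrium, Markovian or not; (iii) the hold-up equilibrium.

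Section 2 recalls the model. Sections 3 and 4 treat open-loop and feedback equilibria. Section 5 returns to the calibrations of [2], and Section 6 concludes. The proofs are collected in Section 7.

## 2 The model

### 2.1 Description

The profit rates of the producer (he) and the consumer (she) are
$$\pi_r(x)=\pi_r(\bar X_r)-a_r(x-\bar X_r)^2,\qquad a_r>0,\quad r\in\{p,c\}.$$
We measure prices from $\bar X_p$ and call $\Delta=\bar X_p-\bar X_c$ the *gap*.

**Market conditions.** Let $W$ be a Brownian motion for a filtration $(\mathcal F_t)$ satisfying the usual conditions. The price is
$$X_t=x+\int_0^t\mu_s\,ds+\sigma W_t-N_t,\qquad N_t=\sum_n\xi_n\mathbf 1_{\{\tau_n\le t\}},\qquad \sigma>0 .$$
The producer chooses stopping times $\tau_n$ and $\mathcal F_{\tau_n}$-measurable impulses $\xi_n$. An impulse $\xi$ costs $\kappa_0+\kappa_1|\xi|$, where $\kappa_0>0$ and $\kappa_1\ge0$. At stopping times $\sigma_j$ the consumer switches the drift between $\mu_+>0$ (expansion) and $\mu_-<0$ (contraction). Leaving regime $i\in\{+,-\}$ costs $h_i>0$. We put $\delta=\mu_+-\mu_-$.

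The controls are *admissible* if each sequence of times increases strictly while finite and tends to infinity, and if $\sum_ne^{-\beta\tau_n}|\xi_n|$ and $\sum_je^{-\beta\sigma_j}$ belong to $L^2$. Here $\beta>0$ is the discount rate. This is [2, Definition 1], with the first series taken absolutely.

**Objective functions.** Set $k_0=\kappa_0/a_p$, $k_1=\kappa_1/a_p$, $k(\xi)=k_0+k_1|\xi|$ and $g_i=h_i/a_c$. The discounted action costs are
$$\mathcal K(N)=\mathbb E\sum_ne^{-\beta\tau_n}k(\xi_n),\qquad \mathcal G(\mu)=\mathbb E\sum_je^{-\beta\sigma_j}g_{i_j},$$
where $i_j$ is the regime left at $\sigma_j$. The payoffs in [2] are $J_r=\pi_r(\bar X_r)/\beta-a_rL_r$, with the losses
$$L_p=\mathbb E\int_0^\infty e^{-\beta t}X_t^2\,dt+\mathcal K(N),\qquad L_c=\mathbb E\int_0^\infty e^{-\beta t}(X_t+\Delta)^2dt+\mathcal G(\mu).$$
The reflection $x\mapsto-x$ exchanges the two regimes and changes the sign of $\Delta$. We refer to it as *symmetry*.

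### 2.2 Equilibrium

**Definition 1.** Fix an initial state $(x,i)$. An admissible pair $(N,\mu)$ is an *open-loop equilibrium* if $L_p(N,\mu)\le L_p(N',\mu)$ and $L_c(N,\mu)\le L_c(N,\mu')$ for all admissible $N'$ and $\mu'$.

This is [2, Definition 2], read for each initial state. The controls may depend on the whole past of the noise.

A *rule* for the producer consists of closed sets $\Gamma_p^\pm$ and Borel target maps $z_\pm$. A rule for the consumer consists of closed sets $\Gamma_c^\pm$. A *play* is an adapted sequence of single moves (impulses or switches), made at nondecreasing stopping times tending to infinity, with $\sum_ne^{-\beta\tau_n}|\xi_n|\in L^2$. Several moves may follow one another at the same instant, and rules are applied again after each move.

A play *respects the producer's rule* if he moves exactly in the states $(x,i)$ with $x\in\Gamma_p^i$, at once and ahead of the consumer, and sends the price to $z_i(x)$. It *respects the consumer's rule* if she moves only when $x\in\Gamma_c^i$, and then does so at once unless the producer moves first. Thus the producer has priority, as in [2].

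**Definition 2.** Two rules form a *feedback equilibrium* if, from every initial state, the play that respects both is admissible, minimizes $L_p$ among the plays that respect the consumer's rule, and minimizes $L_c$ among those that respect the producer's rule.

## 3 Open-loop equilibria

### 3.1 Potential and existence

Define a tax rate on each regime by $\theta(\mu_\pm)=\theta_\pm=\frac{2\delta}{\beta}\max(\pm\Delta,0)$, and let
$$\Phi(N,\mu)=\mathbb E\int_0^\infty e^{-\beta t}\big(X_t^2+\theta(\mu_t)\big)dt+\mathcal K(N)+\mathcal G(\mu).$$
This is the loss of one firm that holds both controls and prefers the price $\bar X_p$. When $\Delta>0$, it is taxed for the time spent in expansion.

**Proposition 1.** *Let the parameters be arbitrary.*

1. *The difference $\Phi-L_p$ depends only on $\mu$. When $\Phi$ is finite, $\Phi-L_c$ depends only on $N$.*
2. *There are rules, with $\mathbb R\setminus\Gamma_p^\pm$ bounded, whose play is admissible and minimizes $\Phi$ from every initial state. This play is an open-loop equilibrium.*

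We call this play the *potential equilibrium*. It is generated by stationary rules, but we do not claim that these rules satisfy Definition 2.

### 3.2 Absence of cycles

Set
$$\rho=\sqrt{\beta k_0}+\frac{\beta k_1}{2},\qquad \gamma_\pm=\frac{\beta^2g_\pm}{2\delta}.$$
By the *monopoly problem* in regime $i$ we mean the minimization of $L_p$ under the constant drift $\mu_i$. It is a classical band control problem (Constantinides and Richard (1978) [6]).

**Proposition 2.** *Every open-loop equilibrium, from any initial state, has the following properties almost surely.*

1. *If $\Delta>\rho-\gamma_-$, there is no switch to expansion. If $-\Delta>\rho-\gamma_+$, there is no switch to contraction.*
2. *If $\Delta>\rho+\gamma_++\sqrt{\beta(g_++g_-)}$, then $\mu_t=\mu_-$ for all $t\ge0$, and $N$ solves the monopoly problem in contraction. The symmetric statement holds for $-\Delta$.*

The producer keeps the discounted price forecast within $\rho$ of his preferred level. A consumer whose preferred level lies further below always gains by postponing expansion.

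The threshold in part 2 tends to zero with $\beta$. Hence, for any nonzero gap, sufficiently patient firms have only the monopoly outcome.

### 3.3 Presence of cycles

Let $U_\pm$ be the value functions of the two monopoly problems, and put
$$\overline\Delta=\frac\beta2\max_x\big(-U_-'(x)\big),\qquad \underline\Delta=-\frac\beta2\max_xU_+'(x).$$
These numbers do not depend on the consumer's profit or costs.

**Proposition 3.** *We have $-\rho\le\underline\Delta<0<\overline\Delta\le\rho$, and the following hold.*

1. *If $\Delta\notin(\underline\Delta,\overline\Delta)$, the potential equilibrium has at most one switch, whatever the switching costs.*
2. *If $\Delta\in(\underline\Delta,\overline\Delta)$ and $g_++g_-$ is small enough, it has infinitely many switches almost surely, from every initial state.*
3. *As $(\sigma,\mu_+,\mu_-)\to0$, we have $\overline\Delta\to\rho$ and $\underline\Delta\to-\rho$.*

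Two switches include one of each kind. Propositions 2 and 3 therefore give the following criterion.

**Corollary 1.** *Fix the profit rates, $\beta$, $\kappa_0$ and $\kappa_1$. If $|\Delta|\ge\rho$, then for all $\sigma,\mu_\pm,h_\pm$, every open-loop equilibrium has at most one switch. If $|\Delta|<\rho$, then for some $\sigma,\mu_\pm,h_\pm$ there is one with infinitely many switches.*

For $\kappa_1=0$, the condition $|\Delta|<\rho$ reads
$$\pi_p(\bar X_p)-\pi_p(\bar X_c)<\beta\kappa_0 .$$
Cycles are thus possible only if conceding the consumer's preferred price costs the producer less than the interest on one intervention.

## 4 Feedback equilibria

Given $x_\ell<x_\ell^*<x_h^*<x_h$, consider the rules
$$\Gamma_p^+=\Gamma_c^-=(-\infty,x_\ell],\qquad \Gamma_p^-=\Gamma_c^+=[x_h,\infty),\qquad z_+\equiv x_\ell^*,\qquad z_-\equiv x_h^*. \tag{1}$$
The producer only raises the price in expansion and only lowers it in contraction. These are the Type I strategies of [2], in the boundary case where the consumer's thresholds equal the producer's. Each switch is followed at the same instant by an impulse.

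**Proposition 4.** *Assume $\kappa_1>0$, and fix all parameters other than $\sigma$. For all sufficiently large $\sigma$ there are thresholds for which (1) is a feedback equilibrium. Its play has infinitely many switches almost surely. With $\lambda=(3k_1\sigma^2/4)^{1/3}$, as $\sigma\to\infty$,*
$$-x_\ell\sim x_h\sim\lambda,\qquad x_\ell^*-x_\ell\sim x_h-x_h^*\sim(4k_0\lambda^2/k_1)^{1/3}.$$
*The statement also holds when $\mu_+=\mu_-$.*

At $x_h$ in expansion, the producer is content to wait because he expects a switch. The consumer switches because he will not bring the price down otherwise. She pays $h_+$ to obtain his intervention, so the switch need not affect the drift at all.

In particular, if $\kappa_1>0$, $|\Delta|\ge\rho$ and $\sigma$ is large, the same market cycles forever in a feedback equilibrium and switches at most once in every open-loop equilibrium.

## 5 Case study: the two calibrations and vertical integration

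In the example of [2, Section 4], $\Delta=1$, $\rho=\sqrt{1.2}\approx1.10$ and $\gamma_\pm=1/3$. Hence $\Delta>\rho-\gamma_-$, and no open-loop equilibrium ever switches to expansion.

In the crude oil study of [2, Section 5], the reported profitable ranges give $\bar X_p=65$ and $\bar X_c\approx46.5$. Thus $\Delta\approx18.5$, while $\rho=\sqrt{245}\approx15.7$. Open-loop cycles are then excluded for every choice of volatility, drifts and switching costs. The Type I plays reported in these two examples are therefore not equilibria in the sense of Definition 1. This leaves their status as feedback equilibria untouched.

Now let the two firms merge. The sum $\pi_p+\pi_c$ is a concave quadratic. After recentering and rescaling, maximizing $J_p+J_c$ amounts to minimizing $\Phi$ with $\Delta=0$. By Proposition 3, the merged firm has an optimal policy that cycles forever if the switching costs are small. When in addition the original gap satisfies $|\Delta|\ge\rho$, integration creates cycles that open-loop competition rules out.

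## 6 Conclusion

Without reactions, a large conflict of interest prevents super-cycles. With reactions, a proportional impulse cost and high volatility, cycles can occur for any conflict, even without a substitution effect.

Two cases remain open. For fixed volatility and drifts, we have not decided whether open-loop equilibria other than the potential one can cycle when $\overline\Delta\le\Delta\le\rho-\gamma_-$, or in the symmetric range. Also, Proposition 4 does not cover $\kappa_1=0$, the value used in both calibrations.

## 7 Proofs

Write $\mathcal L_i\phi=\frac12\sigma^2\phi''+\mu_i\phi'-\beta\phi$. We use the following standard verification lemma throughout.

**Lemma 1.** *Let $\phi_\pm$ be Lipschitz functions whose derivatives have locally bounded variation. Charge a continuous running cost $f_i\ge0$ in regime $i$ and a nonnegative cost for each move. Consider a play from $(x,i)$ such that:*

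- *(a) between moves, the price in regime $j$ stays in an open set $O_j$ on which $\mathcal L_j\phi_j+f_j\ge0$ as a measure;*
- *(b) no move lowers $\phi$ by more than its cost.*

*Then $\phi_i(x)$ is at most the expected discounted cost of the play, with equality if (a) and (b) hold with equality. The same is true if the play is stopped at a stopping time and $\phi$ is charged there as a terminal cost.*

*Proof.* Apply the Itô–Tanaka formula up to the earlier of $T$ and the $n$-th move. The stochastic integral has a bounded integrand. Let $n\to\infty$ and then $T\to\infty$. The costs converge monotonically. The terminal term is controlled by the linear growth of $\phi$: the impulses made by time $T$ have total size at most $e^{\beta T}\sum_ne^{-\beta\tau_n}|\xi_n|$, and $e^{-\beta T}\mathbb E|N_T|\to0$ by dominated convergence. ∎

### 7.1 Proof of Proposition 1

The claim about $\Phi-L_p$ is immediate. If $\Phi<\infty$, then
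$$L_c-\Phi=\mathbb E\int_0^\infty e^{-\beta t}\big(2\Delta X_t+\Delta^2-\theta(\mu_t)\big)dt-\mathcal K(N).$$
By Fubini's theorem, $\mu$ enters the right side only through $\mathbb E\int_0^\infty e^{-\beta t}(2\Delta\mu_t/\beta-\theta(\mu_t))\,dt$. The bracket takes the same value in both regimes, which proves part 1. Changing $\mu$ moves $X_t$ by at most $\delta t$, so it keeps $\Phi$ finite. Hence every minimizer of $\Phi$ is an open-loop equilibrium. We now construct one.

*– Step 1: the value function.* We use iterated optimal stopping, as in Øksendal and Sulem [13]. Let $Y_t=x+\mu_it+\sigma W_t$. For a pair $\phi=(\phi_+,\phi_-)$ define
$$\mathcal M\phi_i(x)=\inf_\xi\{\phi_i(x-\xi)+k(\xi)\},\qquad \mathcal N\phi_i=\min\{\mathcal M\phi_i,\ \phi_{-i}+g_i\},$$
$$\mathcal T\phi_i(x)=\inf_\tau\mathbb E\Big[\int_0^\tau e^{-\beta t}(Y_t^2+\theta_i)\,dt+e^{-\beta\tau}\mathcal N\phi_i(Y_\tau)\Big],$$
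where $\tau=\infty$ is allowed. Let $V^0$ be the cost of never acting, and let $V^{n+1}=\mathcal TV^n$. This sequence decreases to some $V\ge0$. Infima commute with decreasing limits, so dominated convergence gives $V=\mathcal TV$.

The function $V_i^0-x^2/\beta$ is affine. The operators $\mathcal N$ and $\mathcal T$ preserve concavity of $\phi_i-x^2/\beta$, because they are infima and $\int_0^\tau e^{-\beta t}dt+e^{-\beta\tau}/\beta=1/\beta$. Hence $V_i-x^2/\beta$ is concave, and $V_i$ is locally Lipschitz. The function $\mathcal MV_i$ is $k_1$-Lipschitz, so the obstacle $\mathcal NV_i$ is continuous with at most linear growth.

Optimal stopping theory [14, Sections 2 and 7] now gives three facts:

- $V_i\le\mathcal NV_i$;
- $e^{-\beta t}V_i(Y_t)+\int_0^te^{-\beta s}(Y_s^2+\theta_i)\,ds$ is a submartingale;
- on the open set $C_i=\{V_i<\mathcal NV_i\}$, the function $V_i$ is smooth and $\mathcal L_iV_i+x^2+\theta_i=0$.

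The second fact implies $\mathcal L_iV_i+x^2+\theta_i\ge0$ in the sense of distributions. So $V_i''$ is locally bounded below. Since also $V_i''\le2/\beta$, the derivative $V_i'$ is locally Lipschitz. Finally,
$$V_i(x)\le V_i(x+z)+k(z)\le V_i(x)+V_i'(x)z+z^2/\beta+k(z).$$
Taking $z=\pm\sqrt{\beta k_0}$ gives
$$|V_i'|\le2\rho/\beta. \tag{2}$$
By Lemma 1, $\Phi\ge V_i(x)$ for every admissible pair.

*– Step 2: the rules.* Put $\Gamma_p^i=\{V_i=\mathcal MV_i\}$ and $\Gamma_c^i=\{V_i=V_{-i}+g_i\}$. Suppose that the target $z=x-\xi$ attains $\mathcal MV_i(x)$. Since $\mathcal MV_i$ is $k_1$-Lipschitz,
$$V_i(z)\le\mathcal MV_i(z)-k_0,\qquad\text{so that } z\notin\Gamma_p^i. \tag{3}$$
Moreover,
$$\Gamma_c^i\setminus\Gamma_p^i\subset C_{-i}. \tag{4}$$
Indeed, a point of $\Gamma_c^i$ is not in $\Gamma_c^{-i}$, because $g_++g_->0$. If it lies in $\Gamma_p^{-i}$, then $V_i=\mathcal MV_{-i}+g_i\ge\mathcal MV_i$ there, so it lies in $\Gamma_p^i$.

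By (4), at each $z\notin\Gamma_p^i$ the function $V_i$ is touched from above by a function $\psi$, equal to $V_i$ or to $V_{-i}+g_i$, which is smooth near $z$. By (2) and the differential equations, there is an $R$ such that $\psi''(z)\le-1$ whenever $|z|\ge R$.

We claim that there is an affine $\varphi$ with $V_i\le\varphi$ on $(R,\infty)$, with equality exactly on $\Gamma_p^i$. If $k_1=0$, take the constant $\mathcal MV_i$. If $k_1>0$, the infimum in $\mathcal MV_i(x)$ is attained because $V_i\ge0$. For $x\in\Gamma_p^i$, an optimal target $z$ differs from $x$ by (3). It is a local minimum of $\psi+k_1|x-\cdot|$, so $\psi''(z)\ge0$ and $|z|<R$. We may therefore take $\varphi(x)=k_0+\min_{|z|\le R}\{V_i(z)+k_1(x-z)\}$.

Almost everywhere on $(R,\infty)$, it follows that $V_i''=0$ in $\Gamma_p^i$ and $V_i''\le-1$ outside it. Since $V_i\ge0$, the set $\Gamma_p^i$ is unbounded above. A concave function below $\varphi$ coincides with $\varphi$ between any two contact points. Hence $\Gamma_p^i$ contains a right half-line, and likewise a left one.

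When $k_1=0$, this shows that $V_i=\inf V_i+k_0$ outside a compact set, so the infimum in $\mathcal MV_i$ is attained in this case too. Let $z_i(x)$ be the smallest optimal target. This map is Borel, and it is bounded by (3).

*– Step 3: optimality and admissibility.* By (3) and (4), at any instant the rules produce at most one impulse followed by at most one switch. They leave the price in the bounded open set $C_j$ of the current regime $j$. Thus the instants of intervention $\zeta_n$ increase strictly. Let $A_n$ be the discounted cost of the moves at $\zeta_n$.

Itô's formula shows that $V_i(x)$ equals the expected cost incurred through $\zeta_n$ plus the expected discounted value of $V$ afterwards. As $V\ge0$, the total expected cost is at most $V_i(x)$. Every move costs at least $\min(k_0,g_+,g_-)$, so $\zeta_n\to\infty$ and $\Phi\le V_i(x)$.

The price just before each $\zeta_n$ lies in a fixed compact set. Restarting the argument there gives $\mathbb E[\sum_{m\ge n}A_m\mid\mathcal F_{\zeta_n}]\le K$ for a constant $K$. Therefore
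$$\mathbb E\Big(\sum_nA_n\Big)^2\le2\,\mathbb E\sum_nA_n\sum_{m\ge n}A_m\le2KV_i(x).$$
The impulses are bounded, so the play is admissible. ∎

### 7.2 Proof of Proposition 2

Let $(N,\mu)$ be an open-loop equilibrium. Since $N'=0$ gives a finite loss, both $L_p$ and $L_c$ are finite.

*– Step 1: the price forecast.* Define
$$m_t=\beta\,\mathbb E\Big[\int_t^\infty e^{-\beta(s-t)}X_s\,ds\;\Big|\;\mathcal F_t\Big].$$
For all but countably many $t$, almost surely no $\tau_n$ equals $t$. Fix such a $t$ and an event $F\in\mathcal F_t$. The producer may add an impulse that raises the price by $z$ at time $t$ on $F$. This changes $L_p$ by
$$\frac{e^{-\beta t}}\beta\,\mathbb E\big[\mathbf 1_F\,(2zm_t+z^2+\beta k(z))\big],$$
which must be nonnegative. Taking $z=\pm\sqrt{\beta k_0}$ yields $|m_t|\le\rho$ almost surely.

*– Step 2: replacing expansion by contraction.* Let $S\le T$ be stopping times with $\mu=\mu_+$ on $[S,T)$. Suppose that the consumer uses $\mu_-$ on this interval and changes nothing else. The price becomes $X-Z$, where $Z_t=\delta\int_0^t\mathbf 1_{[S,T)}(s)\,ds$. Fubini's theorem and Step 1 give
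$$\mathbb E\int_0^\infty e^{-\beta t}(X_t+\Delta)Z_t\,dt\ge\frac\delta\beta(\Delta-\rho)\,\mathbb E\int_S^Te^{-\beta t}dt .$$
Integration by parts gives $\int_0^\infty e^{-\beta t}Z_t^2\,dt=\frac{2\delta^2}\beta\int_S^Te^{-\beta t}(t-S)\,dt$. So her running loss changes by at most
$$\frac{2\delta}\beta\,\mathbb E\int_S^Te^{-\beta t}\big(\rho-\Delta+\delta(t-S)\big)dt. \tag{5}$$

*– Step 3: part 1.* Let $S$ be the first switch to expansion, $S'$ the next switch, and $T=(S+s)\wedge S'$ with $s>0$. The deviation either postpones the switch at $S$ or cancels both switches, so it is admissible. It saves at least
$$g_-(e^{-\beta S}-e^{-\beta T})=\frac{2\delta}\beta\int_S^Te^{-\beta t}\gamma_-\,dt$$
in switching costs. By (5), $L_c$ changes by at most
$$\frac{2\delta}\beta\,(\rho-\gamma_--\Delta+\delta s)\,\mathbb E\int_S^Te^{-\beta t}dt .$$
If $\Delta>\rho-\gamma_-$ and $s$ is small, this is negative unless $S=\infty$ almost surely. The other claim follows by symmetry.

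*– Step 4: part 2.* By part 1, it suffices to start in expansion and show that $\sigma_1=0$. Put $r=\Delta-\rho-\gamma_+$ and $s=r/\delta$. Apply Step 2 with $S=0$ and $T=s\wedge\sigma_1$. The switching costs increase by
$$g_+(1-e^{-\beta T})+(g_++g_-)e^{-\beta s}\mathbf 1_{\{\sigma_1>s\}}.$$
Hence $L_c$ changes by at most the expectation of
$$-\frac{2\delta}\beta\int_0^Te^{-\beta t}(r-\delta t)\,dt+(g_++g_-)e^{-\beta s}\mathbf 1_{\{\sigma_1>s\}}.$$
This variable vanishes on $\{\sigma_1=0\}$ and is negative on $\{0<\sigma_1\le s\}$. On $\{\sigma_1>s\}$ it is at most $e^{-\beta s}(g_++g_--r^2/\beta)<0$. So $\sigma_1=0$ almost surely. The drift is then constant, and $N$ is a best response to it. ∎

### 7.3 Proof of Proposition 3

The construction in Section 7.1 applies to the monopoly problems, with $\mathcal N=\mathcal M$ and no tax. In particular, $U_\pm$ satisfy (2) and (3). By symmetry we treat only $U=U_-$. Its inaction set $C=\{U<\mathcal MU\}$ is open and bounded.

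*– Step 1: $C$ is an interval containing $(-\rho,\rho)$.* Let $x\notin C$ have the optimal target $z=x-\xi\in C$. The function $U(\cdot-\xi)+k(\xi)$ is smooth near $x$ and touches $U$ from above at $x$. By the submartingale property and Dynkin's formula, its image under $\mathcal L_-$ at $x$ is at least $-x^2$. Using the equation at $z$, we obtain
$$\xi(2x-\xi)=x^2-z^2\ge\beta k_0+\beta k_1|\xi|.$$
If $\xi>0$, this gives $2x\ge\xi+\beta k_0/\xi+\beta k_1\ge2\rho$, and we have $U'(x)=U'(z)=k_1$. If $\xi<0$, then likewise $x\le-\rho$ and $U'(x)=-k_1$.

Suppose that $C$ has a component $(a,b)$ with $a\ge\rho$. Then $U'-k_1$ vanishes at $a$ and $b$, and $\mathcal L_-(U'-k_1)=\beta k_1-2x<0$ between them. The maximum principle gives $U'>k_1$ on $(a,b)$. This is impossible, because $U$ agrees at $a$ and $b$ with the $k_1$-Lipschitz function $\mathcal MU$. Components to the left of $-\rho$ are excluded in the same way.

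An optimal upward impulse from $x$ to $z$ satisfies $U(z)-U(x)<-k_1(z-x)$. So $\min U'<-k_1$, and the minimum is attained at some $y\in C$. Together with (2), this gives $0<\overline\Delta\le\rho$.

*– Step 2: part 1.* Let $\tilde U=U+\theta_-/\beta$, the least value of $\Phi$ for a firm that stays in contraction. Since $\theta_+-\theta_-=2\delta\Delta/\beta$,
$$\mathcal L_+\tilde U+x^2+\theta_+=(\mathcal L_-U+x^2)+\delta\,(U'+2\Delta/\beta). \tag{6}$$
If $\Delta\ge\overline\Delta$, the right side is nonnegative. Lemma 1, with $\phi_\pm=\tilde U$ and free switches, gives $\Phi\ge\tilde U(x)+\mathcal G(\mu)$. Hence a minimizer that starts in contraction never switches. By the Markov property, the potential equilibrium switches at most once.

*– Step 3: part 2.* Let $\Delta<\overline\Delta$. Choose a compact interval $J\subset C$, with $y$ in its interior, on which $U'+2\Delta/\beta<0$. Starting from $(x,-)$, follow the monopoly rule until the first visit $\tau$ to $y$. Then switch to expansion, switch back on leaving $J$, and resume the monopoly rule. By (6) and Itô's formula, this play has
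$$\Phi\le\tilde U(x)-(\eta-g_+-g_-)\,\mathbb Ee^{-\beta\tau},$$
where $\eta>0$ does not depend on $x$ or $g_\pm$.

The exit time from $C$ has bounded mean. By (3), the targets lie in a compact subset of the interval $C$, from which $y$ can be reached before the next exit. Hence $\inf_x\mathbb Ee^{-\beta\tau}>0$. If $g_++g_-<\eta$, we conclude that $\tilde U-V_-\ge\eta'$ everywhere, for some $\eta'>0$.

Now run the potential equilibrium from $(x,-)$ and stop it just before its first switch $\sigma_1$. Lemma 1 applies to $V_-$ with equality and to $\tilde U$ with inequality. Subtracting,
$$\eta'\le\mathbb E\big[e^{-\beta\sigma_1}(\tilde U-V_-)(X_{\sigma_1})\big]\le K\,\mathbb Ee^{-\beta\sigma_1}.$$
The constant $K$ does not depend on $x$, because switches occur in the bounded set $\mathbb R\setminus\Gamma_p^-$. So there is a $t_0$ for which $\mathbb P(\sigma_1\le t_0)$ is bounded below uniformly in $x$. The Markov property gives $\sigma_1<\infty$ almost surely. If $\Delta>\underline\Delta$, the symmetric argument shows that expansion is also left almost surely when $g_++g_-$ is small. This proves part 2.

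*– Step 4: part 3.* On $(-\rho,\rho)$ we have $\mathcal L_-U'+2x=0$. If $\tau$ is the exit time of $Y$ from this interval, then
$$U'(x)=\mathbb E\Big[\int_0^\tau2e^{-\beta t}Y_t\,dt+e^{-\beta\tau}U'(Y_\tau)\Big].$$
As $(\sigma,\mu_-)\to0$, the time $\tau$ tends to infinity in probability, while $|U'|\le2\rho/\beta$. So $U'(x)\to2x/\beta$ for each $x\in(-\rho,\rho)$. Letting $x\downarrow-\rho$ gives $\overline\Delta\to\rho$. ∎

### 7.4 Proof of Proposition 4

We use only $\mu_+\ge\mu_-$. Rescale by $x=\lambda y$ and put
$$\varepsilon_\pm=\frac{2\mu_\pm\lambda}{\sigma^2}=O(\lambda^{-2}),\qquad \varepsilon=\varepsilon_+-\varepsilon_-\ge0,\qquad q=\frac{2\beta\lambda^2}{\sigma^2}=O(\lambda^{-1}).$$
Let $\mathcal D_if=f''+\varepsilon_if'-qf$. Then $\mathcal L_i[f(\cdot/\lambda)]=\frac{\sigma^2}{2\lambda^2}(\mathcal D_if)(\cdot/\lambda)$, and $4\lambda^3/(k_1\sigma^2)=3$. All limits below are taken as $\lambda\to\infty$.

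*– Step 1: the thresholds.* For $(A,B)$ near $(-1,1)$, consider the linear problem
$$\mathcal D_-G_-=-3y,\qquad \mathcal D_+D=-G_-,\qquad G_+:=G_-+\varepsilon D',$$
$$D(A)=D(B)=0,\qquad G_+(A)=-1,\qquad G_-(B)=1 .$$
It is a $4\times4$ linear system for the initial values of $(G_-,D)$ at $0$. Its coefficients are continuous in all parameters, and it is invertible when $\varepsilon_\pm=q=0$. For large $\lambda$ it therefore has a unique solution, continuous in $(A,B)$. This solution converges in $C^3[-2,2]$, uniformly in $(A,B)$, to the solution for $\varepsilon_\pm=q=0$.

In that limit, $G_+=G_-=G$, where
$$G'(y)=\frac2{B-A}+\frac{A^2+AB+B^2}2-\frac32y^2 .$$
At $(A,B)=(-1,1)$ we obtain $G=G_0:=(3y-y^3)/2$. On the square $|A+1|\le r$, $|B-1|\le r$,
$$G'(A)=3(A+1)+O(r^2),\qquad G'(B)=-3(B-1)+O(r^2). \tag{7}$$

Take $r$ small and then $\lambda$ large. Both $G_\pm$ are then close to $G_0$ in $C^2$. They are strictly convex on $[A,-\frac12]$ and strictly concave on $[\frac12,B]$. They exceed $-1$ on $[-\frac12,B]$ and are below $1$ on $[A,\frac12]$. Define
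$$F_+=\int_A^B(-1-G_+)^+dy,\qquad F_-=\int_A^B(G_--1)^+dy .$$
By (7) and convexity, $F_+=0$ on the side $A=-1+r$, and $F_+\ge cr^3$ on the side $A=-1-r$, with an absolute constant $c>0$. Similarly, $F_-=0$ on the side $B=1-r$, and $F_-\ge cr^3$ on the side $B=1+r$.

By the Poincaré–Miranda theorem, two continuous functions on a square have a common zero if each changes sign across its own pair of opposite sides. For large $\lambda$ it provides $(A,B)$ with
$$F_+=F_-=\frac{k_0}{k_1\lambda}. \tag{8}$$
Letting $r$ decrease slowly with $\lambda$, we may assume that $(A,B)\to(-1,1)$. Then $G_\pm\to G_0$ in $C^2$.

Within $[A,B]$, convexity and concavity give $\{G_+<-1\}=(A,A^*)$ and $\{G_->1\}=(B^*,B)$, with $G_+'(A)<0$ and $G_-'(B)<0$. Also $A^*\to-1$ and $B^*\to1$. Since $G_0''(\mp1)=\pm3$, we have $F_+\sim(A^*-A)^3/4$ and $F_-\sim(B-B^*)^3/4$. Thus
$$A^*-A\sim B-B^*\sim\Big(\frac{4k_0}{k_1\lambda}\Big)^{1/3}. \tag{9}$$
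Set $(x_\ell,x_\ell^*,x_h^*,x_h)=\lambda(A,A^*,B^*,B)$. These thresholds have the stated asymptotics.

*– Step 2: optimality for the producer.* On $[x_\ell,x_h]$, let $u_-'(x)=k_1G_-(x/\lambda)$. Then $\mathcal L_-u_-+x^2$ is constant, and we choose the additive constant in $u_-$ to make it zero. Put $u_+=u_-+k_1\lambda\varepsilon D(\cdot/\lambda)$. The equation for $D$ gives $\mathcal L_+u_++x^2=0$. Moreover, $u_+'=k_1G_+(\cdot/\lambda)$, and $u_+=u_-$ at both endpoints.

Extend both functions continuously, with slope $-k_1$ to the left and slope $k_1$ to the right. Then $u_+=u_-$ wherever the consumer's rule prescribes a switch. By (8),
$$u_+(x)=u_+(x_\ell^*)+k(x-x_\ell^*)\quad(x\le x_\ell),\qquad u_-(x)=u_-(x_h^*)+k(x-x_h^*)\quad(x\ge x_h).$$

We next show that no impulse lowers $u_i$ by more than its cost. The limit $D_0$ of $D$ solves $D_0''=-G_0$ with $D_0(\pm1)=0$, so
$$D_0'(y)=\tfrac9{40}-\tfrac34y^2+\tfrac18y^4,\qquad D_0'(\pm1)=-\tfrac25 .$$
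For large $\lambda$, it follows that $G_+\le G_-$ in fixed neighborhoods of $\pm1$. On the rest of $[A,B]$ we have $|G_\pm|<1$. Hence $(G_+-1)^+\le(G_--1)^+$ and $(-1-G_-)^+\le(-1-G_+)^+$ on $[A,B]$. By (8), for both regimes,
$$\int_{\mathbb R}(u_i'-k_1)^+dx\le k_0,\qquad \int_{\mathbb R}(-u_i'-k_1)^+dx\le k_0 .$$
These bounds imply $u_i(x)\le u_i(z)+k(x-z)$ for all $x$ and $z$.

The function $u_+$ is $C^1$ at $x_\ell$. On $(-\infty,x_\ell)$, the expression $\mathcal L_+u_++x^2$ has derivative $\beta k_1+2x<0$. Its limit at $x_\ell$ is $-\frac12\sigma^2u_+''(x_\ell+)>0$, so it is positive there. Likewise, $u_-$ is $C^1$ at $x_h$, and $\mathcal L_-u_-+x^2>0$ on $(x_h,\infty)$.

Lemma 1 now applies to every play that respects the consumer's rule, with $O_+=(-\infty,x_h)$ and $O_-=(x_\ell,\infty)$. It gives $L_p\ge u_i(x)$, with equality for the play of (1).

*– Step 3: optimality for the consumer.* Consider the linear problem
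$$\mathcal D_-H_-=-3\Big(y+\frac\Delta\lambda\Big),\qquad \mathcal D_+Q=-k_1\lambda\varepsilon H_-,\qquad H_+:=H_-+\frac{Q'}{k_1\lambda},$$
$$Q(A)=-g_-,\qquad Q(B)=g_+,\qquad \frac1{A^*-A}\int_A^{A^*}H_+\,dy=\frac1{B-B^*}\int_{B^*}^BH_-\,dy=0 .$$
Since $\lambda\varepsilon\to0$, the limiting problem is
$$H''=-3y,\quad H(\pm1)=0,\qquad Q''=0,\quad Q(\pm1)=\pm g_\pm,$$
which has a unique solution. As in Step 1, our problem is solvable for large $\lambda$. We obtain $H_\pm\to(y-y^3)/2$ in $C^2$, and $Q'\to(g_++g_-)/2>0$ uniformly. In particular, $-g_-\le Q\le g_+$ on $[A,B]$.

The limit of $H_\pm$ has slope $-1$ at $\pm1$. The two mean conditions therefore give
$$H_+(A)\sim\tfrac12(A^*-A),\qquad H_-(B)\sim-\tfrac12(B-B^*).$$
By (9) these quantities are of order $\lambda^{-1/3}$, whereas $H_+-H_-=O(\lambda^{-1})$. Consequently,
$$H_+(B)<0<H_-(A). \tag{10}$$

On $[x_\ell,x_h]$, define $w_-$ by $w_-'=k_1H_-(\cdot/\lambda)$ and $\mathcal L_-w_-+(x+\Delta)^2=0$. Put $w_+=w_-+Q(\cdot/\lambda)$. Then $w_+'=k_1H_+(\cdot/\lambda)$ and $\mathcal L_+w_++(x+\Delta)^2=0$. Extend both functions continuously by constants.

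By the mean conditions, the impulses prescribed in (1) leave $w$ unchanged. By the bounds on $Q$, no switch lowers $w$ by more than its cost, and equality holds for the switches prescribed in (1).

It remains to check that the consumer does not gain by waiting beyond her threshold. By (10), the derivative of $w_+$ jumps upward at $x_h$, so $w_+''$ has a positive atom there. For $x>x_h$ and large $\lambda$,
$$\mathcal L_+w_++(x+\Delta)^2\ge(x_h+\Delta)^2-\beta w_+(x_h)=-\frac{\sigma^2k_1}{2\lambda}\big(H_+'+\varepsilon_+H_+\big)(B)>0,$$
because $H_+'(B)\to-1$. In the same way, $w_-'$ jumps upward at $x_\ell$, and $\mathcal L_-w_-+(x+\Delta)^2>0$ for $x<x_\ell$.

Lemma 1 therefore applies to every play that respects the producer's rule, with $O_+=(x_\ell,\infty)$ and $O_-=(-\infty,x_h)$. It gives $L_c\ge w_i(x)$, with equality for the play of (1).

*– Step 4: admissibility and recurrence.* In the play of (1), each firm moves at most once per instant. Every instant of intervention $\zeta_n$ ends in the state $(x_\ell^*,+)$ or $(x_h^*,-)$. The next one is the exit time of a Brownian motion with drift from $(x_\ell,x_h)$. Hence $\mathbb Ee^{-2\beta\zeta_n}$ decreases geometrically. The impulses are bounded, so the play is admissible.

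Finally, each exit takes place on the consumer's switching side with a conditional probability that is bounded below. So there are infinitely many switches almost surely. ∎
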